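\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cl}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dens}{dens}

\begin{document}

\title{A Fr\'echet law for the boundary control cost of the hinged biharmonic Schr\"odinger equation with vanishing fourth-order dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear equation $i\partial_ty=-\eps\partial_x^4y-\partial_x^2y$ on $(0,\pi)$, with hinged ends and an $L^2$ control acting on $\eps\partial_x^2y(t,0)$. It is known to be exactly controllable in $H^{-1}$ unless $1/\eps$ is a sum of two distinct positive squares. We determine the control cost $K_T(\eps)$ up to constants, uniformly in $\eps$ and in $T\geq T_0>0$. For fixed $T$ and for $\eps$ chosen uniformly in $(0,r)$, we prove that $K_T(\eps)/\log(1/\eps)$ converges in law, as $r\to0$, to an explicit Fr\'echet distribution. Hence the cost can stay bounded only on sets of parameters of density zero. Nevertheless, the minimal control of each fixed datum converges, along a set of density one, to the minimal Dirichlet control of the second order Schr\"odinger equation. One such set serves all the data having $\sigma$ logarithmic derivatives in $H^{-1}$ if and only if $\sigma>1$. The proofs combine nonharmonic Fourier series with an exponential limit law for the smallest spectral gap.
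\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification}. 93B05, 93B07, 35Q41, 35B25, 11P21, 60G70.\\
{\it Key words and phrases}. Biharmonic Schr\"odinger equation, boundary control, singular limit, small gaps, Fr\'echet law.

\section{Introduction and main results}

This paper deals with the cost of boundary controls for the linear fourth-order Schr\"odinger equation when the fourth-order term is small. The control system is
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\eps\partial_x^4y-\partial_x^2y, &(t,x)\in(0,T)\times(0,\pi),\\
y(t,0)=y(t,\pi)=\partial_x^2y(t,\pi)=0,\quad \eps\partial_x^2y(t,0)=f(t),&t\in(0,T),\\
y(0,x)=y_0(x),&x\in(0,\pi),
\end{cases}
\end{equation}
where $\eps>0$, $f\in L^2(0,T)$ and $y_0\in H^{-1}(0,\pi)$. The factor $\eps$ in the boundary condition is the one for which the limit problem is the Schr\"odinger equation with Dirichlet control (see \eqref{ode} below):
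\begin{equation}\label{sys0}
i\partial_ty=-\partial_x^2y,\qquad y(t,0)=f(t),\quad y(t,\pi)=0,\qquad y(0,\cdot)=y_0.
\end{equation}
We write $y_0=\sum_{n\geq1}y_{0,n}\Phi_n$, with $\Phi_n(x)=\sqrt{2/\pi}\,\sin nx$, and we use the norm $\|y_0\|_{H^{-1}}^2=\sum n^{-2}|y_{0,n}|^2$. Let $f_\eps[y_0]$ and $f_0[y_0]$ be the controls of minimal $L^2(0,T)$ norm that give $y(T)=0$ in \eqref{sys} and in \eqref{sys0}. The control cost is
$$K_T(\eps):=\sup\big\{\|f_\eps[y_0]\|_{L^2(0,T)}~:~\|y_0\|_{H^{-1}}\leq1\big\},$$
with $K_T(\eps)=\infty$ if some datum has no control.

Karpman \cite{Karpman} and Karpman and Shagalov \cite{KS} introduced the fourth-order term as a small correction to the Schr\"odinger equation of nonlinear optics, so $\eps\to0$ is the natural regime of the model. For the nonlinear Cauchy problem, this limit was recently studied by Hong and Jang \cite{HJ}.

System \eqref{sys0} is exactly controllable in any time, see Machtyngier \cite{Mach}. For the fourth-order equation, Zheng and Zhou \cite{ZZ} and Ammari and Bouzidi \cite{AB1} treated clamped ends, and Capistrano-Filho and Cavalcante \cite{CC} treated internal controls on the circle. Later, Ammari and Bouzidi \cite{AB} considered $i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y$ on $(0,\ell)$, with hinged ends and $\gamma<0$. After rescaling, this is \eqref{sys} with $\eps=\pi^2/(\ell^2|\gamma|)$. Their theorem says that $K_T(\eps)$ is finite exactly when $\eps$ avoids the critical set
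$$\mathcal C=\big\{(p^2+q^2)^{-1}~:~p,q\in\N^*,~p<q\big\}.$$
It does not say how the cost depends on $\eps$. Two kinds of quantitative results are available for related equations. Lions \cite{Lions} studied the limit of the boundary controls of $\partial_t^2y+\eps\partial_x^4y-\partial_x^2y=0$, and Castro and M\"unch \cite{CM} obtained their asymptotic expansion; that problem has no critical parameter. For the linearized Korteweg--de Vries equation, Niu and Xiang \cite{NX} found the sharp blow-up rate of the observability constant near one fixed critical length.

To our knowledge, the limit $\eps\to0$ has not been studied for System \eqref{sys}. Here the parameter crosses infinitely many critical values. By Landau's theorem, the sums of two squares have density zero among the integers. Thus $1/\eps$ is typically far from all of them, and one might expect the cost to be typically bounded. We show that this is false. The eigenvalues of the problem and their smallest gap are
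$$\la_n=\eps n^4-n^2\quad(n\in\N^*),\qquad \delta(\eps):=\min_{p<q}|\la_q-\la_p|.$$
The \emph{density} of a measurable set $\mathcal D\subset(0,\infty)$ is $\dens\mathcal D:=\lim_{r\to0}r^{-1}|\mathcal D\cap(0,r)|$, when this limit exists. Our first result reads as follows.

\begin{theorem}\label{main1}
{\bf(a)} For each $T_0>0$ there is $C>0$ such that, for all $T\geq T_0$ and all $\eps\in(0,\infty)\setminus\mathcal C$,
$$C^{-1}K_T(\eps)\leq\frac1{T^{1/2}}+\frac1{T^{3/2}\,\delta(\eps)}\leq C\,K_T(\eps).$$
{\bf(b)} For every fixed $T>0$ and every $\xi>0$,
\begin{equation}\label{frechet}
\dens\Big\{\eps~:~K_T(\eps)\leq\xi\log\frac1\eps\Big\}=\exp\Big(-\frac{\sqrt{3\pi}}{4\,T^{3/2}\,\xi}\Big).
\end{equation}
In particular, a measurable set on which $K_T$ is bounded has density zero.\\
{\bf(c)} Let $T(\eps)=(\log\frac1\eps)^\theta$. As $\eps\to0$ in a suitable set of density one, $K_{T(\eps)}(\eps)$ tends to $\infty$ if $0\leq\theta<2/3$, and to $0$ if $\theta>2/3$.
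\end{theorem}

The second result shows that the divergence of the cost is not seen on a fixed datum, and it gives the exact regularity needed to choose the parameters independently of the datum. For $\sigma\geq0$, let $H^{-1,\sigma}$ be the space defined by the norm
$$\|y_0\|_{-1,\sigma}^2=\sum_{n\geq1}n^{-2}(1+\log n)^{2\sigma}|y_{0,n}|^2 .$$

\begin{theorem}\label{main2}
Let $T>0$.\\
{\bf(a)} For each $y_0\in H^{-1}(0,\pi)$ there is a set $\mathcal D$ of density one, disjoint from $\mathcal C$, such that $f_\eps[y_0]\to f_0[y_0]$ strongly in $L^2(0,T)$ as $\eps\to0$ in $\mathcal D$.\\
{\bf(b)} If $\sigma>1$, the same set $\mathcal D$ can be used for all $y_0\in H^{-1,\sigma}$.\\
{\bf(c)} If $0\leq\sigma\leq1$, then for every set $\mathcal D$ of density one there are $y_0\in H^{-1,\sigma}$ and a sequence $\eps_j\to0$ in $\mathcal D\setminus\mathcal C$ such that $\|f_{\eps_j}[y_0]\|_{L^2(0,T)}\to\infty$.
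\end{theorem}

We do not know whether $K_T(\eps)$ stays bounded along some exceptional sequence $\eps\to0$.

The main step is to prove that $\delta(\eps)\log(1/\eps)$ has an exponential limit law (Theorem \ref{gap}). This is a statement on the lattice points close to a circle of random radius, and the logarithm counts the dyadic scales of $q-p$. Smallest gaps of other arithmetic spectra were estimated by Blomer, Bourgain, Radziwi\l\l{} and Rudnick \cite{BBRR} and by Rudnick \cite{Rud}. A classical analogue of \eqref{frechet} is Galambos' law for the largest partial quotient of a continued fraction \cite{Gal}. We use the blocking method of extreme value theory \cite{LLR}, and the work consists in proving the two arithmetic estimates that it requires (Lemmas \ref{pairs} and \ref{equi}).

Section 2 contains the study of the gaps. Section 3 relates them to the observability constant, uniformly in $\eps$. The two theorems are proved in Section 4.

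\section{Spectral analysis}

We write $A\ll B$ or $A=O(B)$ for $|A|\leq CB$, and we set $e(x)=e^{2\pi ix}$ and $\Lambda=\log(1/\eps)$.

The operator $\eps\partial_x^4+\partial_x^2$ with hinged boundary conditions has the orthonormal eigenbasis $(\Phi_n)$, with eigenvalues $\la_n$. With $x_*=(2\eps)^{-1/2}$, one has
\begin{equation}\label{ident}
\la_q-\la_p=(q^2-p^2)\big(\eps(p^2+q^2)-1\big),\qquad
\la_n+\frac1{4\eps}=\frac{(n+x_*)^2(n-x_*)^2}{2x_*^2}.
\end{equation}
Hence the minimum defining $\delta(\eps)$ is attained, and it vanishes exactly on $\mathcal C$. The sequence $(\la_n)$ decreases on $\{n\leq x_*\}$ and increases on $\{n>x_*\}$. We call these two sets the \emph{branches}, and we put $\rho(x)=\min(x,|x-x_*|)$.

\begin{lemma}\label{branch}
For every $\eps>0$, one has:\\
{\bf(a)} If $m\neq n$ lie in the same branch, then $|\la_m-\la_n|\geq\max\big(\frac12,\rho(n)-\frac12\big)$.\\
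{\bf(b)} An interval of length $r$ contains $\la_n$ for at most $8(1+\sqrt r)$ indices $n$.
\end{lemma}

\begin{proof}
Let $n$ and $n+1$ lie in the same branch, and let $x=n+\frac12$. Since $\max(x,|x-x_*|)\geq x_*/2$,
$$|\la_{n+1}-\la_n|=\frac{x}{x_*^2}\Big(|n^2-x_*^2|+|(n+1)^2-x_*^2|\Big)\geq\frac{2x|x-x_*|}{x_*}\geq\rho(x)\geq\frac12 .$$
This gives (a), by monotonicity. It also shows that at most $3\sqrt r+1$ gaps of a branch are $\leq\sqrt r$. At most $\sqrt r$ larger gaps fit in an interval of length $r$, and (b) follows.
\end{proof}

Small gaps can therefore occur only between the two branches. They obey the following law.

\begin{theorem}\label{gap}
For every $s>0$, \ $\dens\{\eps:\delta(\eps)\log(1/\eps)>s\}=e^{-s/8}$.
\end{theorem}

We first change variables. Let $\eps=2/S$. For large $X$, let $L=\log X$ and $J=[X^2,2X^2]$. Let $\PP$ and $\EE$ denote probability and expectation when $S$ is uniform in $J$. Then $\Lambda=2L+O(1)$ on $J$. For a measurable set $\mathcal D$,
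\begin{equation}\label{transfer}
\lim_{X\to\infty}\PP(2/S\in\mathcal D)=\vartheta\quad\Longrightarrow\quad\dens\mathcal D=\vartheta .
\end{equation}
Indeed, by dyadic summation, $m(Y):=|\{S\in(0,Y]:2/S\in\mathcal D\}|=\vartheta Y+o(Y)$. For $Y=2/r$ we have $r^{-1}|\mathcal D\cap(0,r)|=Y\int_Y^\infty S^{-2}dm(S)$, and an integration by parts gives \eqref{transfer}.

To a pair $p<q$ we associate $z=(u,v)=(q+p,q-p)$, so that $1\leq v<u$ and $u\equiv v \pmod 2$. By \eqref{ident}, $\la_q-\la_p=uv(|z|^2/S-1)$, where $|z|^2=u^2+v^2$. For $0<\eta\leq1/4$, the inequality $|\la_q-\la_p|\leq\eta$ thus means that $S$ belongs to
\begin{equation}\label{Iz}
I_z=\Big[\frac{|z|^2}{1+\eta/(uv)},\ \frac{|z|^2}{1-\eta/(uv)}\Big].
\end{equation}
If $I_z$ meets $J$, then $X/2\leq u\leq2X$. From now on we consider only the points $z$ with $u$ in this range. They satisfy
\begin{equation}\label{first}
I_z\subset\Big[|z|^2-\frac{5\eta X}v,\ |z|^2+\frac{5\eta X}v\Big],\qquad \PP(S\in I_z)\leq\frac{10\,\eta}{Xv}.
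\end{equation}

Until the end of the proof of Theorem \ref{gap}, we fix $s>0$ and take $\eta=s/(2L)$. For fixed exponents $1/2<\alpha<\beta<1$, let
$$Z_{\alpha,\beta}(S)=\#\{z~:~X^\alpha<v\leq X^\beta,~S\in I_z\}.$$
The symbol $o(1)$ refers to $X\to\infty$, the other parameters being fixed. The next lemma shows that two small gaps with close exponents rarely occur together.

\begin{lemma}\label{pairs}
If $2\beta<1+\alpha$, then $Z=Z_{\alpha,\beta}$ satisfies
$$\EE\big[Z(Z-1)\big]\leq Cs^2(\beta-\alpha)^2+o(1),$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $V\leq V'$ be two of the numbers $2^jX^\alpha<X^\beta$, $j\geq0$. We count the couples $z\neq z'$ such that $v\in(V,2V]$, $v'\in(V',2V']$, $v\leq v'$ and $I_z\cap I_{z'}\neq\emptyset$. Put
$$a=u-u',\quad b=u+u'\in[X,4X],\quad c=v'-v\in[0,2V'],\quad d=v'+v\in[V',4V'].$$
By \eqref{first},
$$|ab-cd|=\big||z|^2-|z'|^2\big|\leq w:=10\eta X/V .$$
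Since $1/2<\alpha<\beta<1$, we have $L\leq w\leq V/2$ for large $X$. If $c=0$, then $a=0$ and $z=z'$. Hence $c\geq1$ and $cd/2\leq ab\leq2cd$, which gives
$$A_c/64\leq a\leq A_c,\qquad\hbox{where } A_c:=8cV'/X\leq16X^{2\beta-1}\leq V .$$

Fix $a$ and $c$, and let $g=\gcd(a,c)$. The integer $ab-cd$ is a multiple of $g$, so it takes at most $2w/g+1$ values. Each value determines $d$ modulo $a/g$, and then $d$ determines $b$. Since $d=c+2v$ lies in an interval of length $2V$, there are at most $2Vg/a+1\leq3Vg/a$ choices of $d$. So there are $O((w+g)V/a)$ choices of $(b,d)$.

Let $\nu(c)$ be the number of divisors of $c$. Since $\sum_{a\leq A}\gcd(a,c)\leq A\nu(c)$, the number of couples is
$$\ll V\sum_{c\leq2V'}\big(w+\nu(c)\big)\ll VV'(w+L)\ll\eta XV'.$$
Each couple has $\PP(S\in I_z\cap I_{z'})\leq10\eta/(XV')$. Thus each choice of $(V,V')$ contributes $O(\eta^2)$ to $\EE[Z(Z-1)]$. There are $O((\beta-\alpha)^2L^2+1)$ such choices.
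\end{proof}

To compare distant scales, we need a standard fourth moment bound, whose proof we include. For $Y\geq2$, let
$$\Theta_Y(\tau)=\sup\Big|\sum_{n\in I}e(\tau n^2+\theta n)\Big|,$$
the supremum being taken over $\theta\in\R$ and over the sets $I$ of at most $Y$ consecutive integers.

\begin{lemma}\label{weyl}
For all $Y\geq2$ and $R>0$, \ $\displaystyle\int_{1/(16Y)\leq|\tau|\leq R}\Theta_Y(\tau)^4\,d\tau\ll RY^2\log^2Y$.
\end{lemma}

\begin{proof}
Weyl's inequality \cite[Chapter 3]{Mont} provides an absolute constant $C_0\geq1$ such that
$$\Theta_Y(\tau)^2\leq C_0\big(Y^2/k+(Y+k)\log 2k\big)\quad\hbox{if }\gcd(a,k)=1\hbox{ and }|\tau-a/k|\leq k^{-2}.$$
Let $\mu_0=240C_0Y\log Y$, let $\mu_0\leq\mu\leq Y^2$, and put $Q=\mu/(12C_0\log Y)\in[20Y,Y^2]$. Suppose that $1/(16Y)\leq|\tau|\leq R$ and $\Theta_Y(\tau)^2\geq\mu$. By Dirichlet's theorem, there are coprime $a,k$ with $1\leq k\leq Q$ and $|k\tau-a|\leq1/Q$. Since $C_0(Y+k)\log2k\leq\mu/2$, Weyl's inequality gives $k\leq2C_0Y^2/\mu$. Since $|\tau|>1/Q$, we have $a\neq0$, and therefore $1\leq|a|\leq2kR$. The measure of the set of such $\tau$ is thus at most
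$$\sum_{k\leq2C_0Y^2/\mu}4kR\cdot\frac2{kQ}\ll\frac{RY^2\log Y}{\mu^2}.$$
As $\Theta_Y\leq Y$, it remains to integrate this bound against $2\mu\,d\mu$ over $[\mu_0,Y^2]$ and to add $2R\mu_0^2$.
\end{proof}

The following lemma says that the intervals $I_z$ with $X^\alpha<v\leq X^\beta$ are equidistributed in any set of lower complexity.

\begin{lemma}\label{equi}
Let $1/2<\alpha<\beta<1$ and $0<\kappa<1$. Uniformly over the sets $E\subset J$ that are unions of at most $X^{1+\alpha-\kappa}$ intervals,
$$\EE\big[\one_EZ_{\alpha,\beta}\big]=\frac s4(\beta-\alpha)\,\PP(E)+o(1).$$
\end{lemma}

\begin{proof}
All sums are restricted to $X^\alpha<v\leq X^\beta$. Put
$$W=X^{1-\alpha+\kappa/2},\qquad\tilde I_z=\big[|z|^2-W,|z|^2+W\big],\qquad\mathcal M=\frac1{2W}\sum_z\frac uv\,\one_{\tilde I_z}.$$
{\bf Step 1.} We prove that, with $J'=[X^2/2,3X^2]$,
\begin{equation}\label{L1}
\int_{J'}\Big|\mathcal M(S)-\sum_v\frac1{4v}\Big|\,dS=o(X^2).
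\end{equation}
Split $\mathcal M$ into $O(L)$ parts, in each of which $u$ and $v$ have a fixed common parity and $v$ runs through a subinterval of some $(V,2V]$, with $X^\alpha\leq V<X^\beta$. Let $M$ be one part. With sums over the corresponding $u$ and $v$, set
$$A(\tau)=\sum_uu\,e(\tau u^2),\qquad A_0(\tau)=\frac12\int_{X/2}^{2X}u\,e(\tau u^2)\,du,\qquad B(\tau)=\sum_v\frac{e(\tau v^2)}v,$$
$$M_0(S)=\frac1{2W}\sum_v\frac1{2v}\int_{X/2}^{2X}u\,\one_{\{|S-u^2-v^2|\leq W\}}\,du .$$
Since $v^2+W=o(X^2)$, we have $M_0=\sum_v1/(4v)$ on $J'$ for large $X$. By Plancherel's theorem,
\begin{equation}\label{planch}
\|M-M_0\|_{L^2(\R)}^2\leq\int_\R|A-A_0|^2\,|B|^2\,\min\big(1,(W\tau)^{-2}\big)\,d\tau .
\end{equation}
For all $\tau$ we have $B\ll1$ and $A_0\ll1/|\tau|$. We also use van der Corput's lemma \cite[Lemma 4.8]{Tit}: if $\varphi$ is real, with $\varphi'$ monotone and $|\varphi'|\leq1/2$ on an interval, then $\sum e(\varphi(n))=\int e(\varphi(x))dx+O(1)$ on that interval. We estimate the integral of $|A-A_0|^2|B|^2$ over three ranges.

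{\bf(i)} $|\tau|\leq1/(16X)$. Write $u=2n+j$, with $j\in\{0,1\}$ fixed. The phase has derivative $4\tau u\in[-\frac12,\frac12]$ with respect to $n$. Van der Corput's lemma and partial summation give $A-A_0\ll X$. The contribution is $O(X)$.

{\bf(ii)} $1/(16X)\leq|\tau|\leq1/(16V)$. By the same lemma, the partial sums of $e(\tau v^2)$ are $O(1/(V|\tau|))$, whence $B\ll1/(V^2|\tau|)$. The numbers $u^2$ are $X$-separated. So the mean value inequality for separated frequencies \cite[Chapter 7]{Mont} gives, on any interval $I$ of length $1/(16X)$,
$$\int_I|A|^2\ll\big(|I|+X^{-1}\big)\sum_uu^2\ll X^2 .$$
Moreover, $\int_{|\tau|\geq1/(16X)}|A_0|^2\ll X$. Summing over the intervals $k\leq16X|\tau|\leq k+1$, we find a contribution
$$\ll\sum_{k\geq1}X^2\Big(\frac X{kV^2}\Big)^2\ll X^{4-4\alpha}.$$

{\bf(iii)} $1/(16V)\leq|\tau|\leq R$. Here $\int|A_0B|^2\ll V\leq X$. The parity condition can be expressed by a linear phase, so partial summation gives $A\ll X\Theta_{2X}$ and $B\ll V^{-1}\Theta_{2V}$. By Lemma \ref{weyl} and the Cauchy--Schwarz inequality, $\int|AB|^2\ll RX^3L^2/V$.

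Therefore, for every $R>0$,
$$\int_{-R}^R|A-A_0|^2|B|^2\,d\tau\ll X+X^{4-4\alpha}+RX^{3-\alpha}L^2 .$$
Using this with $R=2^k/W$, $k\geq0$, in \eqref{planch}, we obtain
$$\|M-M_0\|_{L^2(\R)}^2\ll X+X^{4-4\alpha}+X^{2-\kappa/2}L^2\ll X^{2-2\kappa'}$$
for some $\kappa'>0$, because $\alpha>1/2$. The left-hand side of \eqref{L1} is thus $O(LX^{2-\kappa'})$.

\medskip\noindent{\bf Step 2.} Let $E^+$ be the set of points at distance at most $2W$ from $E$. Let $E^-$ be the set of points at distance more than $2W$ from $\R\setminus E$. Then $E^-\subset E\subset E^+\subset J'$, and
$$|E^+\setminus E^-|\leq8WX^{1+\alpha-\kappa}=o(X^2).$$
By \eqref{first}, $I_z\subset\tilde I_z$ for large $X$. If $I_z$ meets $E$, then $\tilde I_z\subset E^+$. If $\tilde I_z$ meets $E^-$, then $I_z\subset E$. Hence
$$\frac{|\tilde I_z\cap E^-|}{2W}\leq\frac{|I_z\cap E|}{|I_z|}\leq\frac{|\tilde I_z\cap E^+|}{2W}.$$
Since $v=o(u)$, \eqref{Iz} gives $|I_z|=(1+o(1))\,2\eta u/v$, uniformly in $z$. Summing over $z$, we get
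$$(1-o(1))\,2\eta\int_{E^-}\mathcal M\,dS\leq\int_EZ_{\alpha,\beta}\,dS\leq(1+o(1))\,2\eta\int_{E^+}\mathcal M\,dS .$$
We conclude by \eqref{L1}, since $2\eta\sum_{X^\alpha<v\leq X^\beta}1/(4v)\to s(\beta-\alpha)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Recall that $\Lambda=2L+O(1)$ on $J$. By \eqref{transfer} and the continuity of $s\mapsto e^{-s/8}$, it is enough to show that $\PP(\delta>\eta)\to e^{-s/8}$. Fix an integer $k\geq\max(3,s)$, and put $h=1/(2k)$. For $1\leq j\leq k-2$, let
$$\alpha_j=\tfrac12+jh,\qquad\beta_j=\alpha_j+h-h^2,\qquad Z_j=Z_{\alpha_j,\beta_j}.$$
Note that $2\beta_j<1+\alpha_j$. Let $E_0=J$ and $E_j=\{S\in J:Z_1=\dots=Z_j=0\}$.

The set $E_{j-1}$ is obtained from $J$ by removing $O(X^{1+\alpha_j-h^2})$ intervals. So Lemma \ref{equi} applies to $E_{j-1}$ and $Z_j$, with $\kappa=h^2/2$. Since
$$Z_j-Z_j(Z_j-1)\leq\one_{\{Z_j\geq1\}}\leq Z_j,$$
Lemmas \ref{pairs} and \ref{equi} yield
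$$\PP(E_j)=\Big(1-\frac s4(h-h^2)\Big)\PP(E_{j-1})+O(s^2h^2)+o(1).$$
By iteration, with implied constants depending only on $s$,
\begin{equation}\label{iter}
\PP(E_{k-2})=\Big(1-\frac s4(h-h^2)\Big)^{k-2}+O(h)+o(1)=e^{-s/8}+O(h)+o(1).
\end{equation}

It remains to consider the values of $v$ outside the blocks $(X^{\alpha_j},X^{\beta_j}]$. Those with $X^{1/2-h}<v\leq2X$ satisfy $\sum1/v\ll hL+k$. By \eqref{first}, the union of the corresponding $I_z$ has probability $O(h)+o(1)$.

Finally, if $v\leq X^{1/2-h}$ and $S\in I_z$, then $|S-u^2|\leq X^{1-2h}+5\eta X$. This condition does not involve $v$, and $u$ takes at most $2X$ values. So the union of these $I_z$ has probability at most $4(X^{-2h}+5\eta)=o(1)$.

Together with \eqref{iter}, this gives $\PP(\delta>\eta)=e^{-s/8}+O(h)+o(1)$. We let $X\to\infty$ and then $k\to\infty$.
\end{proof}

We end this section with three simpler facts. Two indices $m\neq n$ are called \emph{paired} if $|\la_m-\la_n|<1/4$. We denote by $\mathcal P_\eps$ the set of indices that are paired with some other index. For $G\geq1$, let
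$$\delta_G(\eps)=\min\{|\la_m-\la_n|~:~m\neq n,~\rho(n)\leq G\}.$$

\begin{lemma}\label{aux}
Let $b\in\ell^2(\N^*)$ and $G\geq1$. Each of the following properties holds for $\eps$ in a set of density one:\\
{\bf(a)} $\sum_{n\in\mathcal P_\eps}|b_n|^2\leq\eps^{1/4}$.\\
{\bf(b)} $\delta_G(\eps)\geq\Lambda^{-1/2}$.\\
{\bf(c)} $|\la_n|\geq\eps^{-1/4}$ for all $n>x_*$.
\end{lemma}

\begin{proof}
By \eqref{transfer}, it suffices to show that each property fails with probability $o(1)$.

{\bf(a)} By \eqref{first} with $\eta=1/4$, uniformly in $n$,
\begin{equation}\label{onemode}
\PP(n\in\mathcal P_\eps)\ll\sum_{1\leq|m-n|\leq2X}\frac1{X|m-n|}\ll\frac LX .
\end{equation}
By Markov's inequality, (a) fails with probability $O(\|b\|_{\ell^2}^2LX^{-1/2})$.

{\bf(b)} Take $\eta=L^{-1/2}$. If (b) fails and $X$ is large, then $|\la_m-\la_n|\leq\eta$ for some $m\neq n$ with $\rho(n)\leq G$. The case $n\leq G$ has probability $O(GL/X)$, by \eqref{onemode}. Otherwise $|n-x_*|\leq G\leq x_*$, and \eqref{ident} gives
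$$\tfrac12(m-x_*)^2\leq\la_m+\tfrac1{4\eps}\leq\tfrac92G^2+\eta .$$
Hence $|m-n|\leq5G$. By \eqref{first}, this case has probability $O(G\eta)$.

{\bf(c)} For $n>x_*$, one has $|\la_n|=\eps n^2|n^2-S/2|\geq\frac14|2n^2-S|$. So if (c) fails, $S$ lies within $4X^{1/2}$ of some $2n^2$. This has probability $O(X^{-1/2})$.
\end{proof}

\section{Uniform observability of the biharmonic Schr\"odinger equation}

In this section $\eps\notin\mathcal C$, and all constants are independent of $\eps$. Solutions of \eqref{sys} are understood in the sense of transposition, as in \cite{AB}. Testing the equation with $\Phi_n$ shows that their coefficients satisfy
\begin{equation}\label{ode}
y_n'=i\la_ny_n+i\sqrt{2/\pi}\;n\,f .
\end{equation}
The same computation for \eqref{sys0} gives \eqref{ode} with $\la_n=-n^2$. Thus $y(T)=0$ if and only if
\begin{equation}\label{moment}
\int_0^Tf(t)e^{-i\la_nt}dt=b_n\quad\hbox{for all }n\in\N^*,
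\end{equation}
where $b_n=i\sqrt{\pi/2}\;y_{0,n}/n$. For a finitely supported sequence $a$, let $F_a(t)=\sum a_ne^{i\la_nt}$. By the Riesz representation theorem, for any sequence $b$, the minimal norm of a solution of \eqref{moment} is
\begin{equation}\label{dual}
\sup_{a\neq0}\frac{|\sum b_n\bar a_n|}{\|F_a\|_{L^2(0,T)}},\qquad\hbox{and hence}\qquad K_T(\eps)=\sqrt{\frac\pi2}\;\sup_{a\neq0}\frac{\|a\|_{\ell^2}}{\|F_a\|_{L^2(0,T)}} .
\end{equation}
Equivalently, $K_T(\eps)$ is the best constant in the observability inequality $\|y_0'\|_{L^2(0,\pi)}\leq K\|\partial_xy(\cdot,0)\|_{L^2(0,T)}$ for the uncontrolled system.

By Lemma \ref{branch}, paired indices lie in different branches, and each index is paired with at most one other. So $\N^*$ splits into \emph{clusters} $\cl$, which are singletons or pairs, and eigenvalues from different clusters differ by at least $1/4$. We define
$$\begin{array}{lll}
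\omega_\cl=\la_n,&Q_\cl(a)=|a_n|^2,&\hbox{if }\cl=\{n\},\\[1mm]
\omega_\cl=\la_p,&Q_\cl(a)=|a_p+a_q|^2+\Delta_\cl^2|a_q|^2,&\hbox{if }\cl=\{p<q\},\hbox{ where }\Delta_\cl=\la_q-\la_p,
\end{array}$$
and $Q(a)=\sum_\cl Q_\cl(a)$. For a fixed sequence of frequencies, inequalities of the following type are well known \cite{JTZ,BKL}. Since we need uniform constants, we give a proof. It uses the classical construction of biorthogonal functions from a canonical product and a multiplier, see \cite{FR}.

\begin{proposition}\label{ingham}
For each $T>0$ there is $C_T>0$ such that, for all $\eps\notin\mathcal C$ and all finitely supported $a$,
$$C_T^{-1}Q(a)\leq\int_0^T|F_a(t)|^2dt\leq C_T\,Q(a).$$
\end{proposition}

\begin{proof}
Write $F=F_a=\sum_\cl F_\cl$, where $F_\cl=\sum_{n\in\cl}a_ne^{i\la_nt}$. For a pair,
$$e^{-i\omega_\cl t}F_\cl(t)=(a_p+a_q)+\Delta_\cl a_q\,\frac{e^{i\Delta_\cl t}-1}{\Delta_\cl}.$$
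On a bounded interval $I$, the Gram matrix of the functions $1$ and $(e^{i\Delta t}-1)/\Delta$ (equal to $it$ when $\Delta=0$) is positive definite and continuous in $\Delta\in[-\frac14,\frac14]$. Hence, for every cluster,
\begin{equation}\label{single}
C_I^{-1}Q_\cl(a)\leq\int_I|F_\cl|^2dt\leq C_IQ_\cl(a).
\end{equation}
Moreover, $e^{-i\omega_\cl t}F_\cl$ and its first two derivatives are $O(Q_\cl(a)^{1/2})$ on $I$. Two integrations by parts give, for $\chi\in C_c^\infty(\R)$,
\begin{equation}\label{cross}
\Big|\int\chi F_\cl\overline{F_{\cl'}}\,dt\Big|\leq C_\chi\,\frac{Q_\cl(a)+Q_{\cl'}(a)}{(1+|\omega_\cl-\omega_{\cl'}|)^2}.
\end{equation}
The $\omega_\cl$ are $\frac14$-separated. Summing \eqref{cross} with $\chi\geq\one_{[0,T]}$ proves the upper bound.

For the lower bound, let $\theta=\min(1,T/12)$, and set
$$P_\cl(\zeta)=\prod_{k\notin\cl}\frac{\la_k-\zeta}{\la_k-\omega_\cl},\qquad H(\zeta)=\prod_{j\geq1}\frac{\sin(\theta j^{-3/2}\zeta)}{\theta j^{-3/2}\zeta},\qquad\Psi_\cl(\zeta)=P_\cl(\zeta)H(\zeta-\omega_\cl).$$
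By Lemma \ref{branch}, the number $N(r)$ of indices $k\notin\cl$ with $|\la_k-\omega_\cl|\leq r$ is $O(\sqrt r)$, and it vanishes for $r<1/4$. Therefore
$$\log|P_\cl(\omega_\cl+\zeta)|\leq\int_0^\infty\frac{|\zeta|\,N(r)}{r(r+|\zeta|)}\,dr\leq C\sqrt{|\zeta|}.$$
For $n\in\cl$, the same lemma gives
$$|P_\cl(\la_n)|^{-1}\leq\prod_{k\notin\cl}\Big(1+\frac1{4|\la_k-\la_n|}\Big)\leq C .$$
The entire function $H$ has exponential type less than $T/4$, and it is positive on $[-\frac14,\frac14]$. For real $x$, all its factors have modulus at most $1$, and those with $\theta j^{-3/2}|x|\geq2$ have modulus at most $1/2$. So $|H(x)|\leq2\exp(-c|x|^{2/3})$, with $c=c(T)>0$. Using Cauchy's estimate for the derivative, we obtain, with $C=C(T)$,
$$|\Psi_\cl(x)|\leq\frac C{1+|x-\omega_\cl|}\ \ (x\in\R),\qquad|\Psi_\cl'(x)|\leq C\ \ (|x-\omega_\cl|\leq\tfrac14),\qquad|\Psi_\cl(\la_n)|\geq\frac1C\ \ (n\in\cl).$$

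By the Paley--Wiener theorem, $\Psi_\cl(x)=\int g_\cl(t)e^{-ixt}dt$ for some $g_\cl\in L^2$ supported in $[-T/4,T/4]$. Since $\Psi_\cl(\la_k)=0$ for $k\notin\cl$,
$$(F*g_\cl)(t)=\sum_{n\in\cl}a_n'e^{i\la_nt},\qquad a_n'=\Psi_\cl(\la_n)a_n .$$
We have $Q_\cl(a)\leq CQ_\cl(a')$. For a pair, this follows from the bounds above and from
$$\Psi_\cl(\la_p)(a_p+a_q)=a_p'+a_q'-\big(\Psi_\cl(\la_q)-\Psi_\cl(\la_p)\big)a_q .$$
On $[T/4,3T/4]$, one has $F*g_\cl=(F\one_{[0,T]})*g_\cl$. By \eqref{single} and Plancherel's theorem,
$$Q(a)\leq C\sum_\cl\big\|(F\one_{[0,T]})*g_\cl\big\|_{L^2(\R)}^2\leq C\Big(\sup_{x\in\R}\sum_\cl|\Psi_\cl(x)|^2\Big)\int_0^T|F|^2dt\leq C_T\int_0^T|F|^2dt .\qedhere$$
\end{proof}

We now compare the cost with the smallest gap. The limit law requires the sharp constant.

\begin{proposition}\label{cost}
For $\eps\notin\mathcal C$, one has:\\
{\bf(a)} For all $T>0$, \ $\displaystyle K_T(\eps)\geq\max\Big(\sqrt{\frac\pi{2T}},\ \frac{\sqrt{12\pi}}{T^{3/2}\delta(\eps)}\Big)$.\\
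{\bf(b)} For all $T\geq T_0>0$, \ $\displaystyle K_T(\eps)\leq C(T_0)\Big(\frac1{T^{1/2}}+\frac1{T^{3/2}\delta(\eps)}\Big)$.\\
{\bf(c)} For all $T>0$ and $\nu>0$, there are $G\geq1$ and $C>0$, depending only on $T$ and $\nu$, such that
$$K_T(\eps)\leq(1+\nu)\frac{\sqrt{12\pi}}{T^{3/2}\delta(\eps)}+C\Big(1+\frac1{\delta_G(\eps)}\Big).$$
\end{proposition}

\begin{proof}
{\bf(a)} A single exponential in \eqref{dual} gives the first bound. Next, let $|\la_q-\la_p|=\delta$ and $F_a(t)=e^{i\la_q(t-T/2)}-e^{i\la_p(t-T/2)}$. Then $\|a\|_{\ell^2}^2=2$ and $|F_a(t)|\leq\delta|t-T/2|$. Hence $\int_0^T|F_a|^2\leq\delta^2T^3/12$, which gives the second bound.

{\bf(b)} Computing the smallest eigenvalue of the Gram matrix, we find that for a pair $\cl$ and an interval $I$,
\begin{equation}\label{gram}
\int_I|F_\cl|^2dt\geq|I|\,\psi\Big(\frac{|I|\Delta_\cl}2\Big)\sum_{n\in\cl}|a_n|^2,\qquad\psi(x):=1-\Big|\frac{\sin x}x\Big| .
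\end{equation}
Here $\psi(x)\geq c\min(1,x^2)$, and $\psi(x)\sim x^2/6$ as $x\to0$. By Proposition \ref{ingham} and \eqref{single},
$$\sum_\cl\int_I|F_\cl|^2dt\leq C(T_0)\int_I|F|^2dt$$
for $I=[0,T_0]$. By translation, the same holds for every interval $I$ of length $T_0$. We cover $[0,T]$ by such intervals, contained in $[0,T]$, so that almost every point lies in at most two of them. With \eqref{gram}, this gives
$$T\min(1,T^2\delta^2)\,\|a\|_{\ell^2}^2\leq C(T_0)\int_0^T|F|^2dt,$$
and (b) follows from \eqref{dual}.

{\bf(c)} Let $0<\theta<1$. Choose $\chi\in C_c^\infty(0,T)$ with $0\leq\chi\leq1$ and $\chi=1$ on an interval of length $(1-\theta)T$. Call a pair $\cl=\{p,q\}$ \emph{isolated} if $\rho(p)>G$, $\rho(q)>G$ and $|\Delta_\cl|\leq1/G$. Every other index lies in the branch of $p$ or in that of $q$. So Lemma \ref{branch} gives $|\omega_{\cl'}-\omega_\cl|\geq G-1$ for all $\cl'\neq\cl$.

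Write $F=\sum_{\cl\ \rm isolated}F_\cl+\tilde F$ and expand $\int\chi|F|^2$. We drop the nonnegative term $\int\chi|\tilde F|^2$. Each remaining cross term involves an isolated pair, so by \eqref{cross} their sum has modulus at most $C_\chi'Q(a)/G$. If $G$ is large in terms of $T$ and $\theta$, Proposition \ref{ingham} gives
$$\sum_{\cl\ \rm isolated}\int\chi|F_\cl|^2dt\leq(1+\theta)\int_0^T|F|^2dt .$$
Increasing $G$ if necessary, we deduce from \eqref{gram} that each isolated pair satisfies
$$\int\chi|F_\cl|^2dt\geq(1-\theta)^4\,\frac{T^3\delta^2}{24}\sum_{n\in\cl}|a_n|^2 .$$
Any other cluster is a singleton or a pair with $|\Delta_\cl|\geq\min(\delta_G,1/G)$. In both cases, $\sum_{n\in\cl}|a_n|^2\leq3(G^2+\delta_G^{-2})Q_\cl(a)$. Consequently,
$$\|a\|_{\ell^2}^2\leq\Big(\frac{24(1+\theta)}{(1-\theta)^4\,T^3\delta^2}+3C_T\big(G^2+\delta_G^{-2}\big)\Big)\int_0^T|F|^2dt .$$
We conclude by \eqref{dual}, taking $\theta$ small in terms of $\nu$.
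\end{proof}

\section{Proofs of Theorems \ref{main1} and \ref{main2}}

By Theorem \ref{gap}, the inequalities
\begin{equation}\label{typical}
\frac1{\Lambda\log\Lambda}\leq\delta(\eps)\leq\frac{\log\Lambda}\Lambda
\end{equation}
hold on a set of density one. Let $\mathcal D_0$ be the set of $\eps\in(0,e^{-e})$ that satisfy both \eqref{typical} and property (c) of Lemma \ref{aux}. It has density one, and it does not meet $\mathcal C$.

\begin{proof}[Proof of Theorem \ref{main1}]
Statement (a) is contained in Proposition \ref{cost}. Statement (c) follows from (a) and \eqref{typical}.

We prove (b). By \eqref{dual}, $K_T^{-2}$ is an infimum of continuous functions of $\eps$, so $K_T$ is measurable. Put $c_T=\sqrt{12\pi}\,T^{-3/2}$. If $K_T(\eps)\leq\xi\Lambda$, then $\delta\Lambda\geq c_T/\xi$, by Proposition \ref{cost}(a). By Theorem \ref{gap}, the upper density of $\{K_T\leq\xi\Lambda\}$ is at most $\exp(-c_T/(8\xi))$.

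Conversely, let $\nu>0$, and take $G$ as in Proposition \ref{cost}(c). If $\delta\Lambda>(1+2\nu)c_T/\xi$ and $\delta_G\geq\Lambda^{-1/2}$, then for small $\eps$,
$$K_T(\eps)\leq\frac{1+\nu}{1+2\nu}\,\xi\Lambda+C(1+\Lambda^{1/2})\leq\xi\Lambda .$$
By Theorem \ref{gap} and Lemma \ref{aux}(b), the lower density of $\{K_T\leq\xi\Lambda\}$ is at least $\exp(-(1+2\nu)c_T/(8\xi))$. Letting $\nu\to0$ gives \eqref{frechet}, since $c_T/8=\sqrt{3\pi}/(4T^{3/2})$. The last assertion of (b) follows by letting $\xi\to0$.
\end{proof}

For the second theorem, we use the dual form of Proposition \ref{ingham}. Put $Q^*_\cl(b)=|b_n|^2$ if $\cl=\{n\}$, and
$$Q_\cl^*(b)=|b_p|^2+\Delta_\cl^{-2}|b_q-b_p|^2\quad\hbox{if }\cl=\{p<q\}.$$
Let $Q^*=\sum_\cl Q_\cl^*$. For a pair, one has
$$b_p\bar a_p+b_q\bar a_q=b_p\,\overline{(a_p+a_q)}+\frac{b_q-b_p}{\Delta_\cl}\,\overline{\Delta_\cl a_q}.$$
Hence, by \eqref{dual} and Proposition \ref{ingham}, problem \eqref{moment} is solvable whenever $Q^*(b)<\infty$, and its minimal solution satisfies
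\begin{equation}\label{dualnorm}
C_T^{-1}Q^*(b)\leq\|f\|_{L^2(0,T)}^2\leq C_T\,Q^*(b).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main2}]
For $n\leq x_*$, one has $n^2/2\leq|\la_n|\leq n^2$. If $p<q$ are paired, then $p\leq x_*<q$. Therefore, for $\eps\in\mathcal D_0$,
\begin{equation}\label{far}
|\la_n|\geq\min\big(n^2/2,\ \eps^{-1/4}\big)\ \hbox{ for all }n,\qquad n^2\geq\eps^{-1/4}-\tfrac14\ \hbox{ for all }n\in\mathcal P_\eps .
\end{equation}
Let $y_0\in H^{-1}$, let $b\in\ell^2$ be as in \eqref{moment}, and write $f_\eps$, $f_0$ for $f_\eps[y_0]$, $f_0[y_0]$. We claim that $f_\eps\to f_0$ strongly along any sequence $\eps\to0$ in $\mathcal D_0$ for which
\begin{equation}\label{crit}
D_\eps:=\delta(\eps)^{-2}\sum_{n\in\mathcal P_\eps}|b_n|^2\longrightarrow0 .
\end{equation}

To see this, let $\varphi(x)=\int_0^Tf_0(t)e^{-ixt}dt$. Then $\varphi\in H^2(\R)$ and $\varphi(-n^2)=b_n$. Put $r_n=b_n-\varphi(\la_n)$, and fix $N\geq2$. By \eqref{far}, for small $\eps$ the indices $n\leq N$ are singletons, and all the other clusters have $|\omega_\cl|\geq N^2/2$. By the mean value and Sobolev inequalities,
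$$Q_\cl^*\big((\varphi(\la_n))_n\big)\leq C\|\varphi\|^2_{H^2(\omega_\cl-\frac14,\,\omega_\cl+\frac14)},$$
and these intervals have bounded overlap. Thus
$$Q^*(r)\leq\sum_{n\leq N}|r_n|^2+2\sum_{n>N}|b_n|^2+4D_\eps+C\|\varphi\|^2_{H^2(\{|x|>N^2/2-1\})}.$$
For fixed $n$, $\la_n\to-n^2$, so $r_n\to0$. Letting $\eps\to0$ and then $N\to\infty$, we get $Q^*(r)\to0$. By \eqref{dualnorm}, there are functions $g_\eps\to0$ in $L^2(0,T)$ whose moments are the $r_n$. Then $f_0+g_\eps$ solves \eqref{moment}, so $\limsup\|f_\eps\|\leq\|f_0\|$. Every weak limit point of $(f_\eps)$ solves \eqref{moment} with $\la_n=-n^2$ and has norm at most $\|f_0\|$. It is therefore equal to $f_0$. So $f_\eps\to f_0$ weakly, and the bound on the norms makes the convergence strong. This proves the claim.

{\bf(a)} Let $\mathcal D$ be the subset of $\mathcal D_0$ on which property (a) of Lemma \ref{aux} holds. It has density one, and on it $D_\eps\leq\eps^{1/4}\Lambda^2\log^2\Lambda\to0$.

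{\bf(b)} By \eqref{far}, for small $\eps\in\mathcal D_0$, every $n\in\mathcal P_\eps$ satisfies $\log n\geq\Lambda/9$. Hence
$$D_\eps\leq C\,\Lambda^{2-2\sigma}\log^2\Lambda\;\|y_0\|_{-1,\sigma}^2 .$$
If $\sigma>1$, then \eqref{crit} holds on $\mathcal D_0$ for every $y_0\in H^{-1,\sigma}$.

{\bf(c)} Let $\mathcal D$ have density one. By Theorem \ref{gap}, each set $\{\delta\Lambda\leq1/j\}$ has positive density. So there is a sequence $\eps_j\to0$ in $\mathcal D\setminus\mathcal C$ along which $\delta\Lambda\to0$. For $\eps=\eps_j$ with $j$ large, choose $p<q$ such that $|\la_q-\la_p|=\delta<1/4$. By \eqref{ident}, $\eps q^2\leq2$, so $1+\log q\leq C\Lambda$. Applying \eqref{dualnorm} to $y_0=\Phi_q$, and using $\sigma\leq1$, we obtain
$$\frac{\|f_{\eps_j}[\Phi_q]\|_{L^2(0,T)}}{\|\Phi_q\|_{-1,\sigma}}\geq\frac c{\delta\,(1+\log q)^\sigma}\geq\frac{c'}{\delta\Lambda}\longrightarrow\infty .$$
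The maps $y_0\mapsto f_{\eps_j}[y_0]$ are linear and bounded from $H^{-1,\sigma}$ to $L^2(0,T)$. By the Banach--Steinhaus theorem, there is $y_0\in H^{-1,\sigma}$ such that $\|f_{\eps_j}[y_0]\|_{L^2(0,T)}\to\infty$ along a subsequence.
\end{proof}

\end{document}
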